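\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Monte Carlo Cost of a Mixture of Sigmoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential Weights (EW) with a Gaussian prior has regret $O(d\log(Bn))$ in online logistic regression. Its implementation by \citet{source} averages about $n^3$ posterior samples in each of the $n$ rounds. We determine how far this number can be reduced when $B$ is a large enough polynomial in $n$. With $s$ samples per round and the best smoothing, their estimator pays an additional regret of order $n/s$ on fixed sequences. The lower bound holds in the plane and with a perfect sampler. It comes from a sequence on which the posterior stays uncertain for a constant fraction of the rounds. When labels may react to predictions, the additional regret is $n/\sqrt s$, up to a factor $n^{O(1/d)}$. We then allow any rule that sees the past through $s$ samples from a tempered posterior. On fixed sequences, the minimax regret of this class is $\Theta(d\log(Bn)\log n/\log s)$ for $16\le s\le n$. Thus sixteen tempered samples give polylogarithmic regret, while the average of sixteen untempered samples has linear regret. Against reactive labels, $\tilde\Theta(n)$ samples are necessary and sufficient.
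\end{abstract}

\section{Introduction}

Logistic regression turns a linear score into a probability through the sigmoid $\sigma(z)=1/(1+e^{-z})$. In its online form, the learner sees $x_t\in\R^d$ with $\|x_t\|\le R$, announces a distribution $\tilde p_t$ on $\{\pm1\}$, and then sees the label $y_t$. After $n$ rounds, its \emph{regret} against the linear predictors of norm at most $B$ is
\begin{equation}
R_n=\sum_{t=1}^n-\log\tilde p_t(y_t)-\inf_{\|\theta\|\le B}\sum_{t=1}^n-\log\sigma(y_t\ip{x_t}{\theta}).
\end{equation}
The Bayesian mixture of sigmoids under the prior $\mathcal N(0,B^2I_d)$, which is EW with learning rate one, guarantees $R_n=O(d\log(Bn))$ \citep{kakade}.

This mixture is an integral and has to be approximated. \citet{source} draw $s$ points from the posterior, average their sigmoids, and smooth the result. They retain the regret bound with $\tilde O(B^3n^5)$ oracle calls. The largest power of $n$ in this cost is the number of samples per round, $s=\tilde O(n^3)$, which a faster sampler would leave unchanged. Yet a constant number of samples works well in their experiments. So we ask:

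\begin{center}
\textit{\textbf{Q1.} How many posterior samples does the smoothed average need in the worst case?}
\end{center}

A learner could also sample at another learning rate, or combine the samples by something other than an average. A lower bound for one estimator says nothing about these options, which suggests a broader question:

\begin{center}
\textit{\textbf{Q2.} What is the smallest regret that any rule can extract from $s$ samples per round?}
\end{center}

Both answers depend on the adversary. An \emph{oblivious} adversary fixes the sequence in advance. An \emph{adaptive} adversary chooses $x_t$ from the past and chooses $y_t$ after seeing $\tilde p_t$. The two are equivalent for exact EW, which is deterministic.

\subsection{Summary of key contributions}

Table~\ref{tab} collects the results. All lower bounds are unconditional.
\begin{itemize}
\item \textbf{The untempered average.} We improve the Monte Carlo term in the regret from $\tilde O(n/s^{1/3})$ to $n/s$ for oblivious adversaries and $3n/\sqrt s$ for adaptive ones (Theorem~\ref{thm:up}). For large $B$, the first rate is optimal already for $d=2$, and the second is optimal up to $n^{3/(d-1)}$, whatever the smoothing schedule (Theorem~\ref{thm:low}). Polynomially many samples are needed as soon as $BR\ge2\log n$.
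\item \textbf{All sample-based predictors.} The learning rate $\log s/(4\log n)$ replaces the additive term $n/s$ by a multiplicative factor of order $\log n/\log s$ (Theorem~\ref{thm:temp}). No sample-based rule improves on this factor, even on separable data (Theorem~\ref{thm:obl}). Against adaptive adversaries, tempering reduces the number of samples from $n^2$ to $n$, and no sample-based rule does polynomially better (Theorem~\ref{thm:ada}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{llccc}
\toprule
\textbf{Predictor}&\textbf{Adversary}&\textbf{Regret}&\textbf{Sufficient $s$}&\textbf{Necessary $s$}\\
\midrule
Untempered average \citep{source}&oblivious&$\Gamma+\tilde O(n/s^{1/3})$&$n^3$&--\\
\midrule
Untempered average&oblivious&$\Gamma+n/s$&$n$&$n$\\
Untempered average&adaptive&$\Gamma+n/\sqrt s$&$n^2$&$n^{2-6/(d-1)}$\\
Best sample-based rule&oblivious&$\Gamma\log n/\log s$&$n^{\epsilon}$, any $\epsilon>0$&$n^{\Omega(1)}$\\
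Best sample-based rule&adaptive&$\Gamma+n/s$&$n$&$n$\\
\bottomrule
\end{tabular}
\caption{Regret upper bounds, where $\Gamma\asymp d\log(Bn)$, and the samples per round that give regret $O(\Gamma)$, up to logarithmic factors. Here $d\ge5$ is fixed and $n^4\le BR\le n^{O(1)}$. The last four rows are proved in this paper.}
\label{tab}
\end{table}

\subsection{Related Work}

\citet{hazan} proved that a single linear predictor, chosen before $x_t$ is seen, suffers regret $\Omega(\sqrt n)$ once $B$ is of order $\log n$. This covers one sample without smoothing, and it is the closest lower bound that we know. We borrow their device of balancing examples in the linear part of the loss against many examples of small norm. We know of no earlier lower bound on the number of posterior samples in this problem.

\paragraph{Monte Carlo implementations.}
Sampling followed by smoothing was used by \citet{foster}. \citet{jezequel} apply it to a Gaussian surrogate of the posterior, and \citet{source} apply it to the posterior itself. The last two analyses use a Chernoff bound in every round and ask for $\tilde O(n^3)$ samples. Other work concerns the cost of one sample \citep{lovasz,lee} or the regret of approximate posteriors \citep{ohn}. It is well known that the logarithm of a sample mean has a bias of order $1/s$, governed by the relative variance \citep{maddison}. The issue here is how long that variance can persist while the posterior learns.

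\paragraph{Tempering.}
\citet{grunwald} showed that, under misspecification, a Bayesian mixture can predict far better than its typical component, and they proposed a smaller learning rate as a remedy. Our planar example is a worst-case instance of that phenomenon. A smaller learning rate also produces negative variance terms in regret bounds \citep{hoeven}. For finitely many experts and bounded exp-concave losses, \citet{saad} obtain constant regret by averaging two sampled experts. Theorem~\ref{thm:temp} follows the same principle. What it adds is the dependence on $s$ and $n$ for the logarithmic loss, which our lower bounds show to be the right one.

\section{Preliminaries}

Define the potential and its Gibbs distribution at learning rate $\eta\in(0,1]$ by
\[
V_t(\theta)=\frac{\|\theta\|^2}{2B^2}-\sum_{i<t}\log\sigma(y_i\ip{x_i}{\theta}),
\qquad
\rho_t^\eta(d\theta)\propto e^{-\eta V_t(\theta)}\,d\theta .
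\]
Thus $\rho_t^1$ is the Bayesian posterior, and $\rho^\eta_t$ is EW with rate $\eta$ and prior $\mathcal N(0,B^2I_d/\eta)$. The exact mixture $\hat p_t(y)=\E_{\theta\sim\rho_t^1}\sigma(y\ip{x_t}{\theta})$ has regret at most $\Gamma+\frac12$, where
\[
\Gamma=\frac d2\log\Big(1+\frac{B^2R^2n}{4d}\Big).
\]

\paragraph{Notation.}
Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and TV stands for total variation. The letters $c,C$ denote positive constants that may change between lines. They are absolute, except that they may depend on $d$ in Theorem~\ref{thm:low}(iii) and its proof. Tildes hide logarithmic factors.

\subsection{Sample-based predictors}

A \emph{sample-based predictor} fixes a rate $\eta\in[1/n,1]$ and a number $s$. In round $t$ it receives fresh independent draws $\theta_{t,1},\dots,\theta_{t,s}$ from $\rho_t^\eta$ and outputs an arbitrary measurable function of $(t,x_t,\theta_{t,1},\dots,\theta_{t,s})$. The function may depend on $n,d,B,R$ and on fresh randomness, but it has no other access to the past. Some such restriction is needed, since a learner with all the data and unlimited time can compute $\hat p_t$ without sampling.

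The main example is the \emph{smoothed average}
\begin{equation}\label{eq:avg}
\tilde p_t(y)=(1-\alpha)\bar X_t(y)+\frac\alpha2=\frac{\bar X_t(y)+a}{1+2a},
\qquad
\bar X_t(y)=\frac1s\sum_{i=1}^s\sigma(y\ip{x_t}{\theta_{t,i}}),
\end{equation}
where $\alpha\in[0,\frac12]$, or equivalently $a=\alpha/(2-2\alpha)\in[0,\frac12]$. With $\eta=1$ and parameters $(\alpha_t,s_t)$ that may vary with $t$, this is the estimator of \citet{source} run with a perfect sampler. We call it the \emph{untempered average}.

\section{Regret bounds for the untempered average}\label{sec:untempered}

We begin with a sharper analysis of the existing estimator. Complete proofs of all theorems are in the appendix.

\begin{theorem}\label{thm:up}
Let $\eta=1$, $s\ge4$ and $\delta\in(0,1)$. Each bound below holds for \eqref{eq:avg} with probability at least $1-\delta$, and in expectation without its last term.
\begin{enumerate}
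\item[(i)] If $a=1/s$ and the adversary is oblivious, then $R_n\le\Gamma+\frac12+\frac ns+\log\frac1\delta$.
\item[(ii)] If $a=1/s+1/(2\sqrt s)$ and the adversary is adaptive, then $R_n\le\Gamma+\frac12+\frac{3n}{\sqrt s}+\log\frac1\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
Sampling errors cost most on unlikely labels, where smoothing helps most. Adding a ghost sample and using exchangeability shows that the two effects cancel.
\end{proof}

\begin{corollary}\label{cor}
Treat $d,R$ as constants and let $B\ge1$ and $n\ge4$. With $s=n$, $a=1/n$ and accuracy budgets $\varepsilon_t=n^{-4}$, the implementation of \citet{source} has $\E R_n\le\Gamma+3$ on every fixed sequence and makes $\tilde O(B^3n^3)$ oracle calls.
\end{corollary}

\begin{proof}
By their Theorem~2 and its proof, each of the $s$ independent chains costs $\tilde O(B^3t)$ calls in round $t$, and its law is within TV distance $\sum_{i\le t}\varepsilon_i\le n^{-3}$ of $\rho_t^1$. The loss in one round lies in $[0,\log(n+2)]$. Its expectation therefore differs from that under perfect sampling by at most $n^{-2}\log(n+2)$. Apply Theorem~\ref{thm:up}(i).
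\end{proof}

One might expect $n/s$ to be very loose, because the sampling error scales with the posterior variance of $\sigma(\ip{x_t}{\theta})$, and this variance should decay as data accumulate. Our first lower bound shows that it need not decay at all.

\begin{theorem}\label{thm:low}
Consider the untempered average with any fixed schedule $(\alpha_t,s_t)_{t\le n}$ such that $\sum_ts_t\le ns$. The following hold for $n\ge C$.
\begin{enumerate}
\item[(i)] If $d\ge2$ and $BR\ge2\log n$, some fixed sequence forces $\E R_n\ge c\sqrt n/s-C\log n$.
\item[(ii)] If $d\ge2$ and $BR\ge2n$, some fixed sequence forces $\E R_n\ge cn/s-C\log n$.
\item[(iii)] If $d\ge5$ and $BR\ge2n$, some adaptive adversary forces $\E R_n\ge c\,n^{1-3/(d-1)}/\sqrt s-C\log n$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
For (ii), use two rescaled coordinates $g$ and $w$. Many examples confine $g$ to $[\frac14,1]$, and one negative example gives $w$ the tail $e^{-w}$. We then present positive examples with logits $w-g,\,w-2g,\,w-3g,\dots$. Each removes the lower end of the posterior of $w$. An exponential tail is memoryless, so the posterior moves forward without becoming narrower, and every round costs order $1/s$.

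For (iii), the adversary needs uncertain rounds in which it can afford either label. Several coordinates of the same kind let us steer the posterior among lattice points of a sphere. At each point we query the tangent hyperplane, which stays away from the other points. A second query at the antipode cancels the tilt that the first label leaves behind.

For (i), we present about $\sqrt n$ labels of probability about $n^{-1/2}$. Together they add only constant curvature to the potential.
\end{proof}

\textbf{Remark.} For fixed $d\ge2$ and $2n\le BR\le n^{O(1)}$, the untempered average therefore needs $\Theta(n/\log n)$ samples per round to have regret $O(\log n)$ on fixed sequences. With a constant number of independent samples, its worst-case regret is linear.

\section{Tempering and bounds for all sample-based predictors}\label{sec:tempered}

\subsection{Lowering the learning rate}

The obstacle in Theorem~\ref{thm:low} comes from the choice $\eta=1$. The same average behaves very differently at a smaller rate.

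\begin{theorem}\label{thm:temp}
Let $16\le s\le n$ and $\delta\in(0,1)$. Each bound below holds for \eqref{eq:avg} with probability at least $1-\delta$, and in expectation with $\log\frac1\delta$ replaced by $0$.
\begin{enumerate}
\item[(i)] If $\eta=\frac{\log s}{4\log n}$, $a=1/n$ and the adversary is oblivious, then
$R_n\le\frac{4\log n}{\log s}\big(\Gamma+\log\frac1\delta\big)+3$.
\item[(ii)] If $\eta=\frac12$, $a=1/s$ and the adversary is adaptive, then
$R_n\le2\Gamma+\frac12+\frac{122n}{s}+\log\frac1\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
At rate $\eta$, the analysis of EW only asks the learner to match the power mean of order $\eta$ of the sigmoids. This is smaller than the arithmetic mean, and the gap pays for the sampling error. Part (i) reduces by exchangeability to an inequality for $s+1$ positive numbers. Part (ii) uses the empirical Bernstein inequality.
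\end{proof}

\subsection{Lower bounds for arbitrary rules}

For large $B$, the first of these bounds is optimal throughout its range of $s$.

\begin{theorem}\label{thm:obl}
Let $n\ge C$, $d\ge2$, $BR\ge n^4$, $d\log(BR)\le n^{1/4}$ and $2\le s\le n$. For every sample-based predictor there is a fixed, linearly separable sequence on which
\[
\E R_n\ge c\,d\log(BR)\,\frac{\log n}{\log s}.
\]
Consequently, for $16\le s\le n$, the minimax expected regret of sample-based predictors against oblivious adversaries is $\Theta(\Gamma\log n/\log s)$.
\end{theorem}

\begin{proof}[Sketch of proof]
We use a quantitative form of the solid-angle limit of \citet{source}: the posterior is close to a Gaussian conditioned on the cone of separating directions. From $s$ samples, a face of this cone cannot be told apart from a hyperplane that cuts off a fraction $1/(8s)$ of it. The predictor must be very confident about faces, since they can be repeated many times. A label from the thin side then costs it order $\log n$, while the solid angle shrinks only by the factor $8s$.
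\end{proof}

\textbf{Remark.} For data with normalized margin $\bar\gamma$ and large $B$, \citet{source} bound the loss of exact EW by $(d-1)\log(2/\bar\gamma)+O(\log d)$. Our sequences have $\bar\gamma\ge(BR)^{-1/3}/(4\sqrt d)$. Sampling therefore inflates their margin bound by a factor of order $\log n/\log s$ as well.

Against an adaptive adversary, nearly $n$ samples are needed even to predict a coin.

\begin{theorem}\label{thm:ada}
Let $d\ge1$, $BR\ge1$ and $1\le s\le cn$. For every sample-based predictor, some randomized adaptive adversary forces $\E R_n\ge c\sqrt{n/s}$.
\end{theorem}

\begin{proof}[Sketch of proof]
The adversary produces i.i.d.\ labels, but correlates each with the sampling noise in the current prediction. The learner then pays the absolute deviation of its prediction. Its samples reveal the count of positive labels only to within $\sqrt{n/s}$, so any rule that follows this count has an average deviation of at least order $1/\sqrt{ns}$.
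\end{proof}

\section{Conclusions}

On fixed sequences, the $n^3$ samples per round of the existing implementation can be reduced to about $n$ and no further. Tempering reduces them to $n^\epsilon$ at the price of a factor $1/\epsilon$ in regret, and every sample-based rule pays that price. Our lower bounds count samples and do not bound the running time of algorithms that use the data in other ways. Three gaps remain: (i) the untempered average for $\log n\ll BR\ll n$; (ii) its exact exponent against adaptive adversaries in a fixed dimension; and (iii) the best adaptive regret for $s\ll n$, where Theorems~\ref{thm:temp} and~\ref{thm:ada} leave the range from $\sqrt{n/s}$ to $n/s$.

\begin{thebibliography}{99}\small

\bibitem[Audibert et~al.(2009)]{audibert}
Audibert, J.-Y., Munos, R., and Szepesv\'ari, C. (2009). Exploration--exploitation tradeoff using variance estimates in multi-armed bandits. \emph{Theoretical Computer Science}, 410(19):1876--1902.

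\bibitem[Behrend(1946)]{behrend}
Behrend, F.~A. (1946). On sets of integers which contain no three terms in arithmetical progression. \emph{Proceedings of the National Academy of Sciences}, 32(12):331--332.

\bibitem[Di~Gennaro et~al.(2026)]{source}
Di~Gennaro, F., Chakraborty, S., and Zhivotovskiy, N. (2026). Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920.

\bibitem[Forster and Warmuth(2002)]{forster}
Forster, J. and Warmuth, M.~K. (2002). Relative expected instantaneous loss bounds. \emph{Journal of Computer and System Sciences}, 64(1):76--102.

\bibitem[Foster et~al.(2018)]{foster}
Foster, D.~J., Kale, S., Luo, H., Mohri, M., and Sridharan, K. (2018). Logistic regression: The importance of being improper. In \emph{COLT}.

\bibitem[Gr\"unwald and van Ommen(2017)]{grunwald}
Gr\"unwald, P. and van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. \emph{Bayesian Analysis}, 12(4):1069--1103.

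\bibitem[Hazan et~al.(2014)]{hazan}
Hazan, E., Koren, T., and Levy, K.~Y. (2014). Logistic regression: Tight bounds for stochastic and online optimization. In \emph{COLT}.

\bibitem[J\'ez\'equel et~al.(2021)]{jezequel}
J\'ez\'equel, R., Gaillard, P., and Rudi, A. (2021). Mixability made efficient: Fast online multiclass logistic regression. In \emph{NeurIPS}.

\bibitem[Kakade and Ng(2005)]{kakade}
Kakade, S.~M. and Ng, A. (2005). Online bounds for Bayesian algorithms. In \emph{Advances in Neural Information Processing Systems 17}.

\bibitem[Lee et~al.(2019)]{lee}
Lee, H., Mangoubi, O., and Vishnoi, N.~K. (2019). Online sampling from log-concave distributions. In \emph{NeurIPS}.

\bibitem[Lov\'asz and Vempala(2006)]{lovasz}
Lov\'asz, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. In \emph{FOCS}.

\bibitem[Maddison et~al.(2017)]{maddison}
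Maddison, C.~J., Lawson, D., Tucker, G., Heess, N., Norouzi, M., Mnih, A., Doucet, A., and Teh, Y.~W. (2017). Filtering variational objectives. In \emph{NeurIPS}.

\bibitem[Ohn(2026)]{ohn}
Ohn, I. (2026). Fast rates in Bayesian online learning with approximate posteriors. arXiv:2608.25706.

\bibitem[Saad and Blanchard(2022)]{saad}
Saad, E.~M. and Blanchard, G. (2022). Constant regret for sequence prediction with limited advice. arXiv:2210.02256.

\bibitem[Szarek(1976)]{szarek}
Szarek, S.~J. (1976). On the best constants in the Khinchin inequality. \emph{Studia Mathematica}, 58(2):197--208.

\bibitem[van~der Hoeven et~al.(2022)]{hoeven}
van~der Hoeven, D., Zhivotovskiy, N., and Cesa-Bianchi, N. (2022). A regret-variance trade-off in online learning. In \emph{NeurIPS}.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs of the upper bounds}

Let $m_t(y)=\big(\E_{\theta\sim\rho_t^\eta}\sigma(y\ip{x_t}{\theta})^\eta\big)^{1/\eta}$. The next lemma combines the bound of \citet{kakade}, at a general rate, with Markov's inequality.

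\begin{lemma}\label{lem:mix}
Suppose that for some $\lambda>0$ and $b\in\R$, in every round,
\[
\E\big[(m_t(y_t)/\tilde p_t(y_t))^\lambda\mid\text{past},x_t\big]\le e^{\lambda b}.
\]
Then $\E R_n\le\Gamma/\eta+\frac12+nb$. With probability at least $1-\delta$, $R_n\le\Gamma/\eta+\frac12+nb+\lambda^{-1}\log\frac1\delta$.
\end{lemma}

\begin{proof}
We have $\nabla^2V_{n+1}\preceq B^{-2}I+\frac14\sum_tx_tx_t^\top$. Expanding $V_{n+1}$ at its minimizer gives
\[
\prod_tm_t(y_t)^\eta=\frac{\int e^{-\eta V_{n+1}}}{\int e^{-\eta V_1}}
\ge e^{-\eta\min V_{n+1}}\det\Big(I+\frac{B^2}4\sum_tx_tx_t^\top\Big)^{-1/2}
\ge e^{-\eta\min V_{n+1}-\Gamma},
\]
where the last step is the AM--GM inequality. Since $\min V_{n+1}$ exceeds the comparator's loss by at most $\frac12$,
\[
R_n\le\Gamma/\eta+\tfrac12+\sum_t\log\frac{m_t(y_t)}{\tilde p_t(y_t)}.
\]
The hypothesis gives $\E\prod_t(m_t(y_t)/\tilde p_t(y_t))^\lambda\le e^{\lambda nb}$. Conclude by Jensen's and Markov's inequalities.
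\end{proof}

In the rest of this section, fix a round, the past, $x_t$ and a label $y$. Let $X_0,X_1,\dots,X_s$ be independent copies of $\sigma(y\ip{x_t}{\theta})$ with $\theta\sim\rho_t^\eta$. Put $p=\E X_0$ and $\bar X=\frac1s\sum_{i=1}^sX_i$.

\subsection{Proof of Theorem~\ref{thm:up}}

Here $m_t(y)=p$. Let $W=\bar X+1/s$. We use the classical leave-one-out argument for Laplace's rule (cf.\ \citealp{forster}). By independence, $X_0\le1$ and exchangeability,
\begin{equation}\label{eq:ghost}
\E\frac pW=\E\frac{sX_0}{1+X_1+\dots+X_s}\le\E\frac{sX_0}{X_0+X_1+\dots+X_s}=\frac s{s+1}.
\end{equation}
In (i), this gives $\E[p/\tilde p_t(y)]\le\frac{s+2}{s+1}\le e^{1/s}$. The label is fixed, so Lemma~\ref{lem:mix} applies with $\lambda=1$.

In (ii), \eqref{eq:ghost} gives $\E[(p-W)^2/W]=p\,\E[p/W]-p+1/s\le1/s$. Put $h=1/(2\sqrt s)$. Since $v-h\le v^2/(4h)$ for all real $v$,
\[
\frac p{W+h}=1+\frac{(p-W)-h}{W+h}\le1+\frac{(p-W)^2}{4hW}.
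\]
The last term has mean at most $1/(2\sqrt s)$. Bounding its maximum over the two labels by the sum, we obtain
\[
\E\max_y\frac{m_t(y)}{\tilde p_t(y)}\le\Big(1+\frac2s+\frac1{\sqrt s}\Big)\Big(1+\frac1{\sqrt s}\Big)\le e^{3/\sqrt s}.
\]
Apply Lemma~\ref{lem:mix} with $\lambda=1$.\qed

\subsection{Proof of Theorem~\ref{thm:temp}}

\begin{lemma}\label{lem:loo}
Let $s\ge16$ and $0<\eta\le\frac14$. Let $z_0,\dots,z_s>0$ satisfy $(\max_iz_i/\min_iz_i)^\eta\le\sqrt s$, and put $\kappa_i=sz_i/\sum_{j\ne i}z_j$. Then $\sum_{i=0}^s\kappa_i^\eta\le s+1$.
\end{lemma}

\begin{proof}
Suppose first that all $\kappa_i\le s^2$. For $0<\kappa\le s^2$, let $v=\kappa^{1/4}$, so that $v\le\sqrt s\le s/4$. Then
\[
(s+1)(v^4-1)-4(v-1)(v^4+s)=(v-1)^2\big[s(v^2+2v+3)-(4v^3+3v^2+2v+1)\big]\ge0,
\]
because $sv^2\ge4v^3$, $2sv\ge3v^2$ and $3s\ge2v+1$. As $(\kappa^\eta-1)/\eta$ is nondecreasing in $\eta$,
\[
\frac{\kappa^\eta-1}\eta\le4(v-1)\le(s+1)\frac{\kappa-1}{\kappa+s}.
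\]
With $Z=\sum_jz_j$ we have $\frac{\kappa_i-1}{\kappa_i+s}=\frac{(s+1)z_i-Z}{sZ}$. These terms sum to zero, which proves the claim in this case.

Otherwise, say $\kappa_0>s^2$. For $i\ge1$ we have $\kappa_i\le sz_i/z_0$, and these $s$ bounds have average $s/\kappa_0\le\kappa_0^{-1/2}$. Put $v=\kappa_0^\eta\in[1,\sqrt s]$. By concavity, $\sum_i\kappa_i^\eta\le v+sv^{-1/2}$. The right side is convex in $v$. It equals $s+1$ at $v=1$, and it equals $s^{1/2}+s^{3/4}\le\frac34s$ at $v=\sqrt s$.
\end{proof}

For (i), take $z_i=X_i+1/n$. Their ratios are at most $n+1\le n^2$, and $n^{2\eta}=\sqrt s$, so Lemma~\ref{lem:loo} applies. By exchangeability, $\E\kappa_0^\eta\le1$. Hence
\[
\E\Big(\frac{m_t(y)}{\tilde p_t(y)}\Big)^\eta=\Big(1+\frac2n\Big)^\eta\,\E\Big(\frac{X_0}{\bar X+1/n}\Big)^\eta\le e^{2\eta/n}\,\E\kappa_0^\eta\le e^{2\eta/n}.
\]
Apply Lemma~\ref{lem:mix} with $\lambda=\eta$ and $b=2/n$.

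For (ii), let $Y_i=\sqrt{X_i}$ for $1\le i\le s$, with empirical mean $\bar Y$ and empirical variance $\hat v=\bar X-\bar Y^2$. Put $\epsilon=\E Y_1-\bar Y$. By Cauchy--Schwarz,
\[
m_t(y)=(\bar Y+\epsilon)^2\le\Big(\bar Y^2+\hat v+\frac1s\Big)(1+G)=\Big(\bar X+\frac1s\Big)(1+G),
\qquad G=\frac{\epsilon^2}{\hat v+1/s}.
\]
For i.i.d.\ variables in $[0,1]$ and every $u>0$, \citet[Theorem~1]{audibert} show that $|\epsilon|\le\sqrt{2\hat vu/s}+3u/s$ with probability at least $1-3e^{-u}$. On this event, Cauchy--Schwarz gives $sG\le2u+9u^2$. Therefore $s\,\E G\le\int_0^\infty3e^{-u}(2+18u)\,du=60$, and
\[
\E\max_y\frac{m_t(y)}{\tilde p_t(y)}\le\Big(1+\frac2s\Big)\Big(1+\frac{120}s\Big)\le e^{122/s}.
\]
Apply Lemma~\ref{lem:mix} with $\lambda=1$.\qed

\section{Proof of Theorem~\ref{thm:low}}

\subsection{Two lemmas and a common scheme}

Define the \emph{spread} of round $t$ as $\Delta_t=\E|X-X'|$, where $X,X'$ are independent copies of $\sigma(\ip{x_t}{\theta})$ with $\theta\sim\rho_t^1$. Since $X\in[0,1]$, we have $\Delta_t\ge2\Var X$.

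\begin{lemma}\label{lem:round}
Given the past and $x_t$, for each fixed $y$ and $p=\hat p_t(y)$, the untempered average satisfies
\[
\E|\tilde p_t(y)-p|\ge\frac{\Delta_t}{6\sqrt{s_t}},
\qquad
\E\log\frac p{\tilde p_t(y)}\ge\frac{\Delta_t^2}{96p^2s_t}-\frac{\alpha_t}{2p}.
\]
\end{lemma}

\begin{proof}
Let $\tilde p'$ be an independent copy of $\tilde p=\tilde p_t(y)$, built from sigmoids $X_i'$ in place of $X_i$. The differences $X_i-X_i'$ are independent and symmetric. For independent uniform signs $\epsilon_i$, Khintchine's inequality states that $\E|\sum_i\epsilon_iv_i|\ge\|v\|/\sqrt2$ \citep{szarek}, and $\|v\|\ge\|v\|_1/\sqrt{s_t}$. As $1-\alpha_t\ge\frac12$,
\[
\E|\tilde p-p|\ge\tfrac12\E|\tilde p-\tilde p'|\ge\frac1{4s_t}\E\Big|\sum_i(X_i-X_i')\Big|\ge\frac{\Delta_t}{4\sqrt{2s_t}}.
\]
Next, $-\log(1+v)\ge-v+\psi(|v|)$ for $v>-1$, where $\psi(v)=v^2/(2+2v)$ is convex and increasing on $[0,\infty)$. Take $v=\tilde p/p-1$, whose mean is at most $\alpha_t/(2p)$. Jensen's inequality gives
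\[
\E\log(p/\tilde p)\ge\psi\big(\Delta_t/(6p\sqrt{s_t})\big)-\alpha_t/(2p).
\]
Since $\Delta_t\le2p$, the argument of $\psi$ is at most $\frac13$, and $\psi(v)\ge\frac38v^2$ on that range.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $U:\R\to\R$ be smooth and convex with minimizer $z^*$, and let $\lambda\ge\frac12$. Suppose that $U''\le\lambda$ everywhere and $U''\ge\lambda/10$ on $[z^*-1,z^*+1]$. Then $\E(z-z^*)^2\le C/\lambda$ under the density proportional to $e^{-U}$.
\end{lemma}

\begin{proof}
By convexity, $\frac\lambda{20}\min(v^2,|v|)\le U(z^*+v)-U(z^*)\le\frac\lambda2v^2$. The second moment is thus at most $C(\lambda^{-3/2}+\lambda^{-3})/\lambda^{-1/2}\le C/\lambda$.
\end{proof}

When applying this lemma we use that $\sigma'\ge1/10$ on $[-2,2]$.

\paragraph{The price of smoothing.}
Let $\mathcal R$ be the supremum of $\E R_n$ over the adversaries under consideration, and let $S=\sum_t\alpha_t$. On the constant sequence $(Re_1,+1)$, the comparator loses at most $ne^{-BR}\le1$, while $\tilde p_t(+1)\le1-\alpha_t/2$. Hence $S\le2\mathcal R+2$. To prove $\mathcal R\ge cG-C\log n$ for a target $G$, it is therefore enough to construct an adversary with
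\begin{equation}\label{eq:goal}
\E R_n\ge cG-CS-C\log n.
\end{equation}

\paragraph{Comparison with the exact mixture.}
The product $\prod_t\hat p_t(y_t)$ is the prior mean of the likelihood. If the likelihood attains its supremum over $\R^d$ in the ball $\|\theta\|\le B$, exact EW thus has nonnegative regret, and
\begin{equation}\label{eq:excess}
R_n\ge\sum_t\log\frac{\hat p_t(y_t)}{\tilde p_t(y_t)}.
\end{equation}

\paragraph{Placement of the rounds.}
Each construction has an opening of at most $n/2$ rounds and a main part of at most $n/4$ rounds. At least $n/4$ indices $t>n/2$ satisfy both $s_t\le8s$ and $\alpha_t\le8S/n$. We place the main part on such indices. All unused rounds have $x_t=0$. They leave the posterior unchanged and contribute zero to \eqref{eq:excess}. We describe an example by its label and its \emph{logit}, the linear form $\theta\mapsto\ip x\theta$.

\paragraph{The ballast.}
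Let $g=2\theta_1/B$, whose prior is $\mathcal N(0,4)$, and let $M=\lfloor n/8\rfloor$. Every opening contains $M$ blocks of three examples with logit $g$ and labels $+,+,-$. We call these the ballast. No other opening example involves $g$.

After $k$ negative ballast labels there have been between $2k$ and $2k+2$ positive ones. The potential $U$ of $g$ therefore has $U'(0)\le0<U'(2)$, so its minimizer $g^*$ lies in $[0,2]$. Also $U''\ge\frac14$, so integration by parts gives $1=\E[(g-g^*)U'(g)]\ge\frac14\E(g-g^*)^2$. Thus $|g|\le6$ with posterior probability at least $\frac34$, and $\hat p_t(y_t)\ge c$. By Lemma~\ref{lem:round}, the ballast contributes at least $-CS$ to the expectation of \eqref{eq:excess}.

The likelihood of the ballast is $\Lambda(g)=(\sigma(g)^2\sigma(-g))^M$. The base of this power is strictly unimodal with mode $\log2$. Hence there are a fixed interval $I_0\subset[\frac14,1]$ around $\log2$ and a constant $c_0\in(0,\frac12]$ such that
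\begin{equation}\label{eq:ballast}
\Lambda(g)\le e^{-c_0n}\min_{I_0}\Lambda\qquad\text{for all }g\notin[\tfrac14,1].
\end{equation}

\subsection{Part (i)}

Let $z=\theta_2/B$, $K=\frac{\log n}{2\log2}$ and $T=\lfloor\sqrt n\rfloor$. The opening is the ballast. The main part has $2T$ positive examples whose logits alternate between $z-Kg$ and $-z-Kg$. Their norms are at most $(1+2K)/B\le R$.

The final loss is convex and even in $z$. On the line $z=0$, its derivative in $g$ is $3M(\sigma(g)-\frac23)+2TK\sigma(Kg)$, which is negative at $0$ and positive at $1$. So a global minimizer lies in the ball, and \eqref{eq:excess} holds.

For real $i\in[0,2T]$, let $\nu_i(dg)\propto e^{-g^2/8}\Lambda(g)e^{-iKg}dg$. Its mode solves $g/4+3M(\sigma(g)-\frac23)+iK=0$, so it is within $C\log n/\sqrt n$ of $\log2$. Lemma~\ref{lem:conc} with $\lambda=3M$ then gives, uniformly in $i$,
\begin{equation}\label{eq:pin}
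K\,\E_{\nu_i}|g-\log2|=o(1).
\end{equation}

Use the identity $\sigma(f)=e^f\sigma(-f)$. After $i<2T$ main rounds, the posterior of $(g,z)$ is the product measure $\nu_i\otimes\mathcal N(i\bmod2,1)$ reweighted by $i$ factors $\sigma(Kg\mp z)$. Their product is at most $1$. On the set $\mathcal E=\{K|g-\log2|\le0.1,\ |z|\le2\}$ it is at least $\exp(-2Te^{2.1}/\sqrt n)\ge c$. By \eqref{eq:pin}, $\mathcal E$ has product measure at least $c$. The density of the posterior with respect to the product measure is therefore at most $C$ everywhere and at least $c$ on $\mathcal E$.

Let $X=\sigma(\pm z-Kg)$ be the next sigmoid. By \eqref{eq:pin},
\[
\E X\le C\,\E_{\nu_i}e^{-Kg}=C\exp\Big(-K\int_i^{i+1}\E_{\nu_v}[g]\,dv\Big)\le\frac C{\sqrt n}.
\]
On $\mathcal E$, we have $\sqrt nX\ge e^{0.9}/2>1$ when $\pm z\ge1$, and $\sqrt nX\le e^{-0.9}<\frac12$ when $\pm z\le-1$. Both events have posterior probability at least $c$. So $\hat p_t(+1)$ and $\Delta_t$ are both of order $n^{-1/2}$. By Lemma~\ref{lem:round}, each main round contributes at least $c/s-CS/\sqrt n$ in expectation. This proves \eqref{eq:goal} with $G=\sqrt n/s$.\qed

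\subsection{Parts (ii) and (iii)}

Take $D=0$ in (ii) and $D=d-2\ge3$ in (iii). For $0\le k\le D$, let $w_k=n\theta_{k+2}/B$, whose prior is $\mathcal N(0,n^2)$. In every logit below, the coefficient of $g$ has absolute value at most $n/2$, and the coefficients of $w$ have norm at most $1$. Hence $\|x_t\|\le\sqrt2\,n/B\le R$.

\paragraph{The opening.}
For each $k$, present the logit $w_k$ three times, with labels $-,+,+$. Then present the ballast. On the first $3(D+1)$ rounds, exact EW loses $-(D+1)\log\E[\sigma(-w_0)\sigma(w_0)^2]\le C\log n$, where the expectation is under the prior. These rounds contribute at least $-C\log n$ to \eqref{eq:excess}.

\paragraph{Steps.}
We keep a vector of counters $j=(j_0,\dots,j_D)$, initially zero. A \emph{step in direction $k$} presents the logit $w_k-(j_k+1)g$ with label $+$ and increases $j_k$ by one. In (ii), the main part consists of $\lfloor c_0n/2\rfloor$ steps.

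\paragraph{Tests, for (iii) only.}
Let $r=\lfloor c_1n^{1/(D+1)}\rfloor$, with $c_1>0$ chosen below. The points of $\{\lceil r/2\rceil,\dots,r\}^D$ have at most $Dr^2$ distinct squared norms. As in \citet{behrend}, we can therefore pick a set $Q$ of $T=\lceil2^{-D}r^{D-2}/D\rceil$ such points with a common squared norm $\varrho$. Distinct $q,q'\in Q$ satisfy $0\le\ip q{q'}\le\varrho-1$.

Put $A=2Dr^2$ and $\xi(w)=(w_k-w_0)_{k=1}^D$. For $q\in Q\cup(-Q)$, define the \emph{test logit}
\[
f_q(g,w)=\frac{\ip q{\xi(w)}-A\varrho g}{4Dr}.
\]
Its $w$-coefficients have $\ell_1$ norm at most $\frac12$, and the coefficient of $w_0$ has absolute value at least $\frac18$. The sum $f_q+f_{-q}$ does not depend on $w$.

Fix $q\in Q$. A \emph{forward move} makes $q_k$ steps in each direction $k\ge1$, and so adds $q$ to $\xi(j)$. A \emph{backward move} makes $r$ steps in direction $0$ and then $r-q_k$ steps in each direction $k\ge1$, and so subtracts $q$. The main part makes the following \emph{tour} once for each $q\in Q$.
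\begin{enumerate}
\item Make $A$ forward moves, from $\xi(j)=0$ to $\xi(j)=Aq$. Present $f_q$, and choose a label $y$ with $\tilde p_t(y)\le\hat p_t(y)$.
\item Make $2A$ backward moves, to $\xi(j)=-Aq$. Present $f_{-q}$ with the same label $y$.
\item Make $A$ forward moves, back to $\xi(j)=0$.
\end{enumerate}
A tour has at most $Cr^3$ rounds. At every moment of the tour for $q$, each test $f$ presented so far satisfies
\begin{equation}\label{eq:tests}
-Cr^3\le f(1,j)\le0,\qquad\text{and}\qquad f(1,j)\le-r/4\ \text{ if $f$ belongs to an earlier tour.}
\end{equation}
Indeed, $\xi(j)$ is within $\ell_\infty$ distance $r$ of $\lambda q$ for some $|\lambda|\le A$. This gives the lower bound. For a test $f_{q'}$ of an earlier tour, it also gives $\ip{q'}{\xi(j)}\le A(\varrho-1)+Dr^2=A\varrho-Dr^2$. In the current tour, $\xi(j)\le Aq$ coordinatewise after the first test, and $\xi(j)\ge-Aq$ after the second. Since $q$ has positive entries, \eqref{eq:tests} follows.

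Let $F$ be the sum of the test logits presented so far with label $+$, so that $F=0$ in (ii). Put $\zeta=\|j\|_1-F(1,j)\ge\|j\|_1$. In (iii), both $\zeta$ and the length of the main part are at most $CTr^3\le Cr^{D+1}$. We choose $c_1$ so small that they are at most $c_0n/2$, and that the $g$-coefficient of a test, of size $r\varrho/2$, is at most $n/2$. Thus $\zeta\le c_0n/2\le n/4$ in both parts.

\begin{lemma}\label{lem:moving}
Whatever labels the tours choose, every main round has $\hat p_t(\pm1)\ge c$ and $\Delta_t\ge c$. The final likelihood attains its supremum in the ball $\|\theta\|\le B$.
\end{lemma}

\begin{proof}
Fix a moment of the main part, possibly its end, and put $u=w-gj$. Ignoring the rounds with $x_t=0$, the likelihood is $\Lambda(g)H(g,w)$, where $H\le1$ is given by
\[
H=\prod_{k=0}^DH_k\cdot e^F\prod_{\text{tests }f}\sigma(-f),
\qquad
H_k=\sigma(-w_k)\sigma(w_k)\prod_{i=0}^{j_k}\sigma(u_k+ig).
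\]
We claim that, for $g\in[\frac14,1]$,
\begin{equation}\label{eq:sandwich}
H\le Ce^{-\zeta g}e^{-\|u\|_1/2}\ \text{ for all }u,
\qquad
H\ge ce^{-\zeta g}\ \text{ for }u\in[0,1]^{D+1}.
\end{equation}

Two of the factors of $H_k$ other than $\sigma(-w_k)$ are at most $\sigma(u_k+1)$. Therefore
\[
H_k\le e^{-w_k}\sigma(u_k+1)^2\le e^2e^{-gj_k}e^{-|u_k|}.
\]
If $u_k\in[0,1]$, then $w_k\ge0$ and $H_k\ge\frac14e^{-w_k}\prod_{i\ge0}\sigma(i/4)\ge ce^{-gj_k}$.

The two tests of a tour have the same label, so at most one term of $F$ is unpaired. Hence $F=gF(1,j)+\ip bu$ with $\|b\|_1\le\frac12$. For $u\in[0,1]^{D+1}$, every test satisfies $f\le gf(1,j)+\frac12$. By \eqref{eq:tests},
\[
1\ge\prod_f\sigma(-f)\ge\exp\Big(-\sum_fe^f\Big)\ge\exp\big(-2e^{1/2}-2Te^{1/2-r/16}\big)\ge c.
\]
Multiplying these estimates proves \eqref{eq:sandwich}.

The prior density of $w$ is at most $Cn^{-D-1}$ everywhere. It is at least $cn^{-D-1}$ when $g\in[\frac14,1]$ and $u\in[0,1]^{D+1}$. By \eqref{eq:sandwich}, the unnormalized posterior mass of $\{g\in I_0\}$ is at least $cn^{-D-1}e^{-c_0n/2}\min_{I_0}\Lambda$. By \eqref{eq:ballast}, the mass of $\{g\notin[\frac14,1]\}$ is at most $e^{-c_0n}\min_{I_0}\Lambda$. So $g\in[\frac14,1]$ with posterior probability at least $\frac12$. Given any such $g$, \eqref{eq:sandwich} shows that the conditional density of $u$ is at least $c$ on $[0,1]^{D+1}$.

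If the next example is a step, its logit is $u_k-g$. If it is a test $f$, then $f(1,j)=0$, so its logit is $\ip{b'}u$ with $\|b'\|_1\le\frac12$ and $|b'_0|\ge\frac18$. In both cases the logit lies in $[-1,1]$ on the cube, and it has slope at least $\frac18$ in absolute value along one coordinate. Thus both labels have probability at least $c$. The conditional variance of the sigmoid given $g\in[\frac14,1]$ is at least $c$, and so $\Delta_t\ge c$.

Finally, by \eqref{eq:ballast} and \eqref{eq:sandwich}, the likelihood at $g=\log2$, $u=0$ exceeds every value with $g\notin[\frac14,1]$. For $g\in[\frac14,1]$, the value at $u=0$ exceeds every value with $\|u\|_1>C$. The supremum is therefore attained at a point with $|g|\le1$ and $\|w\|\le\|j\|_1+C\le n/2$. With unused coordinates set to zero, this point has $\|\theta\|^2\le B^2/2$.
\end{proof}

In particular, \eqref{eq:excess} holds. By Lemmas~\ref{lem:round} and~\ref{lem:moving}, a main round whose label is determined by the past contributes at least $c/s-C\alpha_t$ in expectation. This proves \eqref{eq:goal} with $G=n/s$ in (ii).

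In (iii), the remaining rounds are the first tests of the tours. There the choice of label gives
\[
\log\frac{\hat p_t(y_t)}{\tilde p_t(y_t)}\ge\hat p_t(y_t)-\tilde p_t(y_t)=|\tilde p_t(+1)-\hat p_t(+1)|,
\]
which has expectation at least $c/\sqrt s$ by the same lemmas. This proves \eqref{eq:goal} with $G=T/\sqrt s$. Since $T\ge cn^{(D-2)/(D+1)}=cn^{1-3/(d-1)}$, the proof is complete.\qed

\section{Proofs of the lower bounds for arbitrary rules}

\subsection{Proof of Theorem~\ref{thm:obl}}

Choose $\lfloor d/2\rfloor$ disjoint coordinate planes. Every example will lie in one of them, so $\rho_t^\eta$ is a product over the planes and any leftover coordinate. Within a plane, put $x(\varphi)=R(-\sin\varphi,\cos\varphi)$ for $\varphi\in[0,1]$. We \emph{open} a plane by presenting $(x(0),+1)$ and $(x(1),-1)$. The polar angles of its separating directions then form the interval $(0,1)$. A further example $(x(\varphi),+1)$ keeps the angles above $\varphi$, and $(x(\varphi),-1)$ keeps those below.

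Call a sequence of such examples \emph{admissible} if the remaining interval in every opened plane has length at least $(BR)^{-1/3}$. Admissible sequences have two properties.

\paragraph{The comparator loses at most $1$.}
In each opened plane, take the vector of norm $B/\sqrt d$ whose angle is the midpoint of the interval. The resulting $\theta$ lies in the ball, and $y_t\ip{x_t}\theta\ge(BR)^{2/3}/(4\sqrt d)\ge\log n$ for all $t$.

\paragraph{The posterior is close to a truncated Gaussian.}
Fix an opened plane with current interval $I$, and let $\pi=\mathcal N(0,B^2I_2/\eta)$. We have $|\sigma(v)^\eta-\mathbf 1\{v>0\}|\le e^{-\eta|v|}$. Under $\pi$, each logit has law $\mathcal N(0,B^2R^2/\eta)$, so this bound has mean at most $1/(BR\sqrt\eta)\le\sqrt n/(BR)$. Summing over the examples, the tempered likelihood is within $n^{3/2}/(BR)$, in $L^1(\pi)$, of the indicator of the cone over $I$. That cone has mass $|I|/(2\pi)$. After normalization, the marginal of $\rho_t^\eta$ in this plane is within TV distance
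\begin{equation}\label{eq:tv}
Cn^{3/2}(BR)^{-2/3}\le Cn^{-7/6}\le\frac1{16s}
\end{equation}
of the Gaussian conditioned on the cone.

\paragraph{One stage.}
If some admissible sequence has $\E R_n>n^{1/3}$, we are done, because $d\log(BR)\le n^{1/4}$. So assume that the predictor's expected total loss is at most $n^{1/3}+1$ on every admissible sequence. Put $\beta=1/(8s)$ and $N=\lfloor\sqrt n\rfloor$.

Suppose that we have built an admissible prefix of length $\tau\le n-N-1$ whose current plane has interval $(0,\lambda)$, where $\beta\lambda\ge(BR)^{-1/3}$. Consider the auxiliary sequence that continues this prefix with $(x(\beta\lambda),+1)$ until round $n$. Its interval is $(\beta\lambda,\lambda)$, so it is admissible. Since $\tilde p_t(-1)\le-\log\tilde p_t(+1)$, some $t\in\{\tau+2,\dots,\tau+N+1\}$ has $\E\tilde p_t(-1)\le2n^{-1/6}$ on the auxiliary sequence. By Markov's inequality, $\tilde p_t(-1)\le8n^{-1/6}$ with probability at least $\frac34$.

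Now continue the actual prefix with $(x(0),+1)$ until round $t-1$, and present $(x(\beta\lambda),-1)$ in round $t$. The two sequences have the same $x_t$ and the same posterior outside the current plane. The Gaussians conditioned on the cones over $(0,\lambda)$ and $(\beta\lambda,\lambda)$ are at TV distance $\beta$. By \eqref{eq:tv}, the laws of the $s$ samples in round $t$ are at TV distance at most $s(\beta+\frac2{16s})=\frac14$. On the actual sequence, therefore, $\tilde p_t(-1)\le8n^{-1/6}$ with probability at least $\frac12$. The expected loss in round $t$ is at least $c\log n$, and the new interval is $(0,\beta\lambda)$.

\paragraph{All stages.}
Open the planes one after another, and run $J=\lfloor\log(BR)/(3\log(8s))\rfloor$ stages in each. Then $\beta^J\ge(BR)^{-1/3}$, so the sequence stays admissible. Since $8s\le n^{4/3}$, we have $J\ge1$, and hence $J\ge\log(BR)/(24\log s)$. The construction uses at most $d+n^{1/4}(N+1)\le n$ rounds, and we fill the rest with $(x(0),+1)$. It depends only on the description of the predictor, so the sequence is fixed in advance. Its expected regret is at least $c\lfloor d/2\rfloor J\log n-1$, which gives the lower bound.

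Under the hypotheses, $\Gamma\asymp d\log(BR)$. The minimax statement thus follows from Theorem~\ref{thm:temp}(i).\qed

\subsection{Proof of Theorem~\ref{thm:ada}}

The condition $1\le s\le cn$ lets us assume that $n$ is large. Take $x_t=e_1/B$ in every round and write $z=\theta_1/B$. Fix a round $t=N+1$, and let $k$ be the number of earlier positive labels. Under $\rho_t^\eta$, the variable $z$ has density proportional to $e^{-\eta U_k}$, where
\[
U_k(z)=z^2/2+N\log(1+e^z)-kz.
\]
The other coordinates are independent of $z$ and of the data. So the law of $P=\tilde p_t(+1)$ given the past depends only on $k$. Let $\mu_k$ be its mean, and let $\omega_k=\E|P-\mu_k|$.

\paragraph{The adversary.}
Draw $q$ uniformly from $[0.3,0.7]$ once, at the start. In each round, let $\tau$ be a $q$-quantile of the conditional law of $P$. Choose $y_t=+1$ if $P<\tau$ and $y_t=-1$ if $P>\tau$. Break ties at random, so that $y_t=+1$ has conditional probability exactly $q$. Given $q$, the labels are i.i.d. The comparator with $\sigma(z)=q$ lies in the ball, and its expected loss per round is the binary entropy of $q$.

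The learner's loss is at least the loss of the prediction $\tau$ plus $|P-\tau|$. By Pinsker's inequality, its conditional expected excess over the comparator is at least
\begin{equation}\label{eq:coin}
2(\tau-q)^2+\E|P-\tau|\ \ge\ \tfrac14\big[(\mu_k-q)^2+\omega_k\big].
\end{equation}
For this last inequality we averaged the bounds $\E|P-\tau|\ge\omega_k/2$ and $\E|P-\tau|\ge(\mu_k-\tau)^2$. In particular, every round contributes a nonnegative amount.

From now on let $N\ge n/2$ and $I=[0.35N,0.65N]$. For an integer $k\in I$, the probability that the count equals $k$ and $|q-k/N|\le0.01$ is
\[
\frac52\int_{|q-k/N|\le0.01}\binom Nkq^k(1-q)^{N-k}\,dq\ \ge\ \frac1N.
\]
Indeed, the integrand is $1/(N+1)$ times a Beta density with mean $k/N+O(1/N)$ and variance $O(1/N)$. By \eqref{eq:coin}, the expected excess in this round is at least
\begin{equation}\label{eq:sum}
\frac1{4N}\sum_{k\in I\cap\mathbb Z}\psi_k,
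\qquad
\psi_k=\omega_k+\big(|\mu_k-k/N|-0.01\big)_+^2.
\end{equation}

\paragraph{Nearby counts look alike.}
For real $k\in I$, the minimizer of $U_k$ lies in $[-1,1]$. Lemma~\ref{lem:conc} with $\lambda=\eta N\ge\frac12$ gives $\Var z\le C/(\eta N)$. These densities form an exponential family with natural parameter $\eta k$. The Kullback--Leibler divergence between those indexed by $k,k+h\in I$ is thus at most $\frac12(\eta h)^2\cdot C/(\eta N)\le Ch^2/n$.

Take $h=\lfloor c_2\sqrt{n/s}\rfloor$ for a small constant $c_2$. The assumption $s\le cn$ ensures that $h\ge1$. By Pinsker's inequality, the laws of the $s$ samples at $k$ and $k+h$ are within TV distance $\frac12$, and so are the two laws of $P$. Integrating $|\mu_k-\mu_{k+h}|\le|P-\mu_k|+|P-\mu_{k+h}|$ over their common part gives
\[
|\mu_k-\mu_{k+h}|\le2(\omega_k+\omega_{k+h}).
\]

\paragraph{Chaining.}
Let $J=\lceil0.1N/h\rceil$, and consider a chain $k,k+h,\dots,k+Jh$ in $I$. If an endpoint $k'$ has $|\mu_{k'}-k'/N|\ge0.02$, then $\psi_{k'}\ge10^{-4}$. Otherwise,
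\[
0.06\le|\mu_{k+Jh}-\mu_k|\le4\sum_{i=0}^J\omega_{k+ih}.
\]
In both cases, the values $\psi$ along the chain sum to at least $10^{-4}$. The $h$ chains that start at the first $h$ integers of $I$ are disjoint and lie in $I$. So \eqref{eq:sum} is at least $ch/n$. Summing over the rounds with $N\ge n/2$ gives $\E R_n\ge ch\ge c\sqrt{n/s}$.\qed

\end{document}
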